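\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\Prob}[1]{\mathrm{Pr}\!\left[#1\right]}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}
\title{On the Stability Region of a Scalar Wireless Networked
Control System with a Zooming Quantizer: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a wireless networked control system (WNCS), stability depends on the
blocklength $n$, the data rate $R$ and the decoding-error probability
$\epsilon$. For a scalar plant with pole $a$, bounded i.i.d.\
disturbances and i.i.d.\ acknowledged decoding errors, Liu \emph{et al.}
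gave a sufficient and a necessary condition for mean-square
stabilization with a zooming quantizer. Their proof combines the
stationary laws of two Markov chains in a double series. In this paper,
we prove their theorem from a one-step bound on the second moment of the
quantization range. The same argument closes the gap between the two
conditions: within their class of quantizer designs, the plant can be
stabilized if and only if $4a^{2n}<2^{nR}$ and $\epsilon<1/(1+a^{2n})$.
The factor $4$ comes from their allowance for the quantization error. A
separate argument shows that it becomes $1$ when the parameters of the
quantizer are unrestricted. We also give an entropy-free proof of the
stability condition for general encoders, in which the boundary case
assumes that the disturbance has a density.
\end{abstract}

\begin{IEEEkeywords}
Wireless networked control, mean-square stability, zooming quantizer,
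data-rate theorem.
\end{IEEEkeywords}

\section{Introduction}
\noindent
A wireless networked control system (WNCS) closes its feedback loop with
codewords that take time to send, carry finitely many bits, and are
sometimes lost. An unstable plant drifts further with each loss, so a
quantizer that is to follow it must adapt its range. The stability
region describes the combinations of latency, rate and reliability for
which the loop can be kept stable.

In the literature, zooming quantizers were introduced in~\cite{BL}, and
the data rate needed to stabilize a linear plant was determined
in~\cite{TM,NE}. Mean-square stabilization with random rates or packet
losses was characterized in~\cite{MFDN,YX}. In~\cite{OI}, the stability
of a disturbance-free uncertain plant was reduced, in both directions,
to the second moment of the quantizer's scaling parameter.
In~\cite{YM}, the squared bin size served as a Lyapunov function for a
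plant with Gaussian noise. Liu \emph{et al.}~\cite{Liu} combined
quantized control with finite-blocklength coding~\cite{PPV}. They
studied a simple quantizer whose range is multiplied by a constant after
a decoding error and divided by it, down to a floor, after a success.

The main theorem of that work, \cite[Theorem~1]{Liu}, states that
\begin{equation}\label{eq:rate}
R>2\log_2|a|,\qquad n>\frac{2}{R-2\log_2|a|}
\end{equation}
is sufficient for stabilization together with $\epsilon<1/(1+a^{2n})$,
and necessary together with $\epsilon<1/a^{2n}$. Its proof finds the
stationary law of the range and that of the time since the last success,
expands the state conditionally on both, and bounds the resulting double
series. We know of no other proof of this theorem.

In this paper, we show that none of these computations is needed. The
main contributions are as follows.
\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem~1]{Liu},
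and show that its sufficient condition is also necessary for the designs
considered there (Theorem~\ref{thm:main} and Corollary~\ref{cor:liu}).
The idea of working with the second moment of the range is taken
from~\cite{OI,YM}. What we add is that, for this loop, the range lies
between the control signal and a fixed multiple of its quantized value
on every sample path. One recursion then gives both directions.

\item The designs in~\cite{Liu} must tolerate four times the true
quantization error. Without this requirement, \eqref{eq:rate} is
\emph{not} necessary. We find the exact region when the parameters of
the zooming quantizer are unrestricted and overflow is permitted
(Theorem~\ref{thm:free}).

\item We reprove the condition for general encoders, which
\cite[Lemma~1]{Liu} takes from~\cite{MFDN}, by counting control
sequences (Theorem~\ref{thm:general}). Its boundary case assumes a
disturbance with a density. Counting is a familiar route to converses;
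see~\cite{TM,KY}.
\end{itemize}

The paper is organized as follows. Sec.~II sets up the model and reduces
it to one recursion. Sec.~III contains the whole proof of the main
theorem. Sec.~IV states the two further results, which are proved in the
appendices and are not used in Sec.~III. Sec.~V concludes.

Notation: $\mathsf{E}[\cdot]$ is expectation,
$\|X\|\triangleq\E{X^2}^{1/2}$, and $[z]^+\triangleq\max\{z,0\}$. We
write $A\triangleq|a|^n$ and $N\triangleq2^{nR}$.

\section{System Model}
\noindent
We use the model of~\cite{Liu}, with time counted in codewords where
convenient. The assumptions of this section hold throughout.

\subsection{Dynamic Plant System}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=ax_t+bu_t+w_t,\qquad t\ge0,
\end{equation}
with $|a|>1$ and $b\ne0$. The disturbances $w_t$ are i.i.d., with zero
mean, positive variance and $|w_t|<w_{\max}$. The plant is
\emph{stabilized} if $\limsup_{t}\E{x_t^2}<\infty$ for every initial
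state $x_0\in(-x_{0,\max},x_{0,\max})$, where $x_{0,\max}>0$.

\subsection{Communications Through the Backward Channel}
At time $kn$, $k\ge0$, the controller knows $x_{kn}$ and selects
codeword $k$ from $N$ possibilities. As the quantizer of~\cite{Liu}
requires, $N$ is an even integer. The codeword reaches the actuator at
time $(k+1)n$. We set $s_k=1$ if it is decoded, and $s_k=0$ if it is
discarded. Both ends learn $s_k$ at that time. The $s_k$ are i.i.d.\ and
independent of the disturbances, with
$\Prob{s_k=0}=\epsilon\in(0,1)$. The input $u_t$ is zero except at
$t=n,2n,\dots$

\subsection{Quantization and Control}
The control signal computed at time $kn$ is the input that would cancel
the predicted state one block later:
\begin{equation}\label{eq:m}
m_k\triangleq-\frac{a^n}{b}\,(ax_{kn}+bu_{kn}).
\end{equation}
For $1\le j\le n$, iterating \eqref{eq:plant} gives
\[
x_{kn+j}=-b\,a^{j-1-n}m_k+\sum_{i=0}^{j-1}a^{j-1-i}w_{kn+i}.
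\]
The sum is uniformly bounded, and each $m_k$ is a bounded random
variable. Hence \emph{the plant is stabilized if and only if
$\sup_k\|m_k\|<\infty$ for every $x_0$}. Taking $j=n$ and using
\eqref{eq:m}, we obtain
\begin{equation}\label{eq:rec}
m_{k+1}=a^n\big(m_k-u_{(k+1)n}\big)+d_k,
\end{equation}
where $d_k\triangleq-b^{-1}\sum_{i=0}^{n-1}a^{2n-i}w_{kn+i}$. The $d_k$
are i.i.d., with zero mean and positive variance, and
\[
|d_k|<D\triangleq\frac{|a|^{n+1}}{|b|}\,\frac{A-1}{|a|-1}\,w_{\max}.
\]
Nothing so far depends on how the inputs $u_{(k+1)n}$ are chosen.

The uniform quantizer $\Q_H$ divides $[-H,H)$ into $N$ equal half-open
cells and returns the midpoint of the cell containing its argument.
Outside $[-H,H)$ it returns $0$. Since $N$ is even, $0$ is a cell
boundary, and so
\begin{equation}\label{eq:quant}
|m-\Q_H(m)|\le\frac HN\le|\Q_H(m)|\quad\text{if }|m|<H.
\end{equation}
A \emph{design} of the zooming quantizer consists of a scaling factor
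$L>1$, a floor $\Xi>0$, and an initial range
$H_0\in\mathcal H\triangleq\{\Xi,L\Xi,L^2\Xi,\dots\}$. The loop is
closed by
\begin{align}
u_{(k+1)n}&=s_k\Q_{H_k}(m_k),\label{eq:u}\\
H_{k+1}&=\max\{\Xi,\;L^{1-2s_k}H_k\}.\label{eq:H}
\end{align}
Note that $s_k$ is independent of $(m_k,H_k)$.

\section{Stability Region of the WNCS with a Zooming Quantizer}

\subsection{The Existence of an Admissible Design}
The designs in~\cite{Liu} keep the control signal in range in the worst
case, given an allowance $\theta H/N$ for the quantization error.

\begin{definition}[Admissible Design]
Let $\theta\ge1$. A design is \emph{$\theta$-admissible} if $|m_0|<H_0$
for every $x_0$ and, for all $H\in\mathcal H$,
\begin{equation}\label{eq:adm}
AH+D<LH,\qquad \frac{\theta AH}{N}+D<\max\Big\{\Xi,\frac HL\Big\}.
\end{equation}
\end{definition}

The allowance in \cite[(22)]{Liu} is $H/2^{nR-2}$, so $\theta=4$ there.
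With this value, admissibility is exactly the design condition
\cite[(28)]{Liu}.

\begin{proposition}\label{prop:exist}
A $\theta$-admissible design with scaling factor $L$ exists if and only
if $A<L<N/(\theta A)$.
\end{proposition}
\begin{proof}
Setting $H=L\Xi$ in \eqref{eq:adm} gives $A<L$ and $\theta AL<N$.
Conversely, these inequalities make $L-A$ and $1/L-\theta A/N$ positive,
so any sufficiently large $\Xi=H_0$ will do.
\end{proof}

\subsection{Stability Condition}
We need two observations. First, consider an admissible design. If
$|m_k|<H_k$, then \eqref{eq:rec}, \eqref{eq:quant} and \eqref{eq:u}
bound $|m_{k+1}|$ by $AH_k+D$ after an error and by $AH_k/N+D$ after a
success. By \eqref{eq:adm}, the bound is less than $H_{k+1}$ in both
cases. Induction and \eqref{eq:quant} therefore give
\begin{equation}\label{eq:sandwich}
|m_k|<H_k\le N\,|\Q_{H_k}(m_k)|\quad\text{for all }k.
\end{equation}

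Second, for any design, square \eqref{eq:H} and use
$y\le\max\{\Xi^2,y\}\le y+\Xi^2$ for $y\ge0$. This gives
\begin{equation}\label{eq:moment}
\lambda\|H_k\|^2\le\|H_{k+1}\|^2\le\lambda\|H_k\|^2+\Xi^2,
\end{equation}
where $\lambda\triangleq\epsilon L^2+(1-\epsilon)L^{-2}$ satisfies
\begin{equation}\label{eq:lambda}
\lambda-1=(1-L^{-2})\big(\epsilon(1+L^2)-1\big).
\end{equation}
These observations lead to the main result.

\begin{theorem}\label{thm:main}
Let $\theta\ge1$. Some $\theta$-admissible design stabilizes the plant
if and only if
\begin{equation}\label{eq:main}
\theta a^{2n}<2^{nR}\quad\text{and}\quad\epsilon<\frac1{1+a^{2n}}.
\end{equation}
\end{theorem}
\begin{proof}
Assume \eqref{eq:main}. Choose $L>A$ so close to $A$ that $\theta AL<N$
and $\epsilon(1+L^2)<1$, and take an admissible design from
Proposition~\ref{prop:exist}. Then $\lambda<1$ by \eqref{eq:lambda}, so
$\|H_k\|$ is bounded by \eqref{eq:moment}. By \eqref{eq:sandwich}, so is
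$\|m_k\|$.

Conversely, suppose that an admissible design stabilizes the plant.
Proposition~\ref{prop:exist} gives $L>A$ and $\theta A^2<N$. Since
$\|m_k\|$ is bounded, \eqref{eq:rec} shows that $\|u_{(k+1)n}\|$ is
bounded. By \eqref{eq:u} and \eqref{eq:sandwich},
\[
\|u_{(k+1)n}\|^2=(1-\epsilon)\|\Q_{H_k}(m_k)\|^2
\ge\frac{1-\epsilon}{N^2}\|H_k\|^2 .
\]
Thus $\|H_k\|$ is bounded, and \eqref{eq:moment} forces $\lambda\le1$.
By \eqref{eq:lambda}, $\epsilon(1+A^2)<\epsilon(1+L^2)\le1$.
\end{proof}

For $\theta=4$, the first inequality in \eqref{eq:main} reads
$n(R-2\log_2|a|)>2$, which is \eqref{eq:rate}. Also
$1/(1+a^{2n})<1/a^{2n}$. Hence we recover both halves of
\cite[Theorem~1]{Liu}.

\begin{corollary}\label{cor:liu}
For the designs of~\cite{Liu}, i.e., the $4$-admissible ones,
\eqref{eq:rate} and $\epsilon<1/(1+a^{2n})$ are sufficient for
stabilization, and \eqref{eq:rate} and $\epsilon<1/a^{2n}$ are
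necessary. Moreover, the sufficient condition is itself necessary.
\end{corollary}

\begin{remark}
The proof does not use any relation between $\epsilon$, $n$ and $R$. For
an AWGN channel, an approximate region in the $(n,R)$ plane is obtained
as in~\cite{Liu}, by substituting the normal approximation
of~\cite{PPV} for $\epsilon$ in \eqref{eq:main}.
\end{remark}

\section{Stability Regions without Design Constraints}

\subsection{Arbitrary Zooming Parameters}
Admissibility is a worst-case requirement, and one may ask whether a
design that violates it can do better. The next result shows that the
only gain is to reduce $\theta$ to $1$.

\begin{theorem}\label{thm:free}
Some design $(L,\Xi,H_0)$, admissible or not, stabilizes the plant under
\eqref{eq:u}--\eqref{eq:H} if and only if
\[
R>2\log_2|a|\quad\text{and}\quad\epsilon<\frac1{1+a^{2n}}.
\]
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main} with $\theta=1$. For necessity,
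see Appendix~B.
\end{proof}

\begin{remark}
The necessity of the second inequality in \eqref{eq:rate} must therefore
be read within the design class of~\cite{Liu}. It is false for
unrestricted designs. For example, $a=1.2$, $n=R=1$ and $\epsilon=0.1$
satisfy the conditions of Theorem~\ref{thm:free} but violate
\eqref{eq:rate}.
\end{remark}

\subsection{Arbitrary Encoders and Decoders}
Now let codeword $k$ be any measurable function of the states, codewords
and feedback available at time $kn$. Let $u_{(k+1)n}$ be any function of
$s_0,\dots,s_k$ and of the codewords decoded so far. Define
\[
\lambda_*\triangleq\epsilon a^{2n}+(1-\epsilon)\frac{a^{2n}}{2^{2nR}}.
\]

\begin{theorem}\label{thm:general}
For some such encoder and decoder to stabilize the plant, $\lambda_*<1$
is sufficient and $\lambda_*\le1$ is necessary. If $w_t$ has a density,
then $\lambda_*<1$ is necessary.
\end{theorem}
\begin{proof}
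See Appendix~C.
\end{proof}

\begin{remark}
The condition $\lambda_*<1$ is due to~\cite{MFDN}, whose converse works
with differential entropy. It is stated in \cite[Lemma~1]{Liu} without a
density assumption. We make no claim about the boundary $\lambda_*=1$
when $w_t$ has no density.
\end{remark}

\section{Conclusions}
\noindent
For the scalar WNCS of~\cite{Liu}, we have reduced stabilization with an
admissible zooming quantizer to a one-step bound on the second moment of
its range. This proves the main theorem of~\cite{Liu} without stationary
distributions or series, and turns its two conditions into a single
exact one. We have also found the exact region for unrestricted zooming
parameters. The arguments rely on a scalar plant, bounded disturbances
and independent acknowledged errors. Vector plants and correlated errors
are left for future work.

\section*{Appendix A: A Lemma for the Boundary Cases}
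\noindent
The following fact is used in Appendices~B and~C. Recursions of this
form are classical~\cite{Goldie}; we include a direct proof.

\begin{lemma}\label{lem:max}
Let $g_k$ be i.i.d., taking two distinct positive values, each with
positive probability. Let $Z_0\ge c>0$ be constants, and let
$Z_{k+1}=\max\{c,g_kZ_k\}$. If $M\triangleq\sup_k\E{Z_k}<\infty$, then
$\E{g_0}<1$.
\end{lemma}
\begin{proof}
We have
\[
\E{Z_{k+1}}=\E{g_0}\E{Z_k}+\E{[c-g_kZ_k]^+},
\]
which rules out $\E{g_0}>1$. Suppose that $\E{g_0}=1$. Then the smaller
value $\gamma$ of $g_0$ is less than $1$. Let $p$ be its probability,
and choose $j$ with $2M\gamma^j\le c$. For every $k$, with probability
at least $p^{j+1}/2$, we have $Z_k\le2M$ and
$g_k=\dots=g_{k+j}=\gamma$. On this event $Z_{k+j}=c$. Hence
\[
\E{Z_{k+j+1}}-\E{Z_{k+j}}\ge(1-\gamma)\,c\,p^{j+1}/2
\]
for every $k$, contradicting $M<\infty$.
\end{proof}

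\section*{Appendix B: Proof of Theorem~\ref{thm:free}}
\noindent
Suppose that a design stabilizes the plant. We show that
$\epsilon(1+L^2)<1$ and $A\le L<N/A$. These imply
$\epsilon(1+A^2)<1$ and $A^2<N$, as required.

\emph{1) The range has a bounded second moment.} By \eqref{eq:quant},
$H\le|m|+N|\Q_H(m)|$ for every real $m$. As in the proof of
Theorem~\ref{thm:main}, both $\|m_k\|$ and $\|\Q_{H_k}(m_k)\|$ are
bounded, and hence so is $\|H_k\|$. Lemma~\ref{lem:max} with
$Z_k=H_k^2$ gives $\lambda<1$, i.e., $\epsilon(1+L^2)<1$. Iterating the
conditional form of \eqref{eq:moment} and using $\Xi\le H_k$, we also
get
\begin{equation}\label{eq:cond}
\E{H_{k+i}^2\mid s_0,\dots,s_{k-1}}\le\frac{H_k^2}{1-\lambda},
\qquad i\ge0.
\end{equation}

\emph{2) For every $x_0$ and $k$, $|m_k|\le H_k$ almost surely.}
Otherwise, for some $\delta>0$ and $\sigma\in\{1,-1\}$, the event
$\mathcal E=\{\sigma m_k>H_k+\delta\}$ has positive probability. Choose
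$J$ such that
\[
D\sum_{j>J}A^{-j}\le\delta,\qquad\sum_{j>J}A^{-2j}<1-\lambda .
\]
Let $\mathcal F$ be the event that $s_{k+i-1}=1$ and
$\sigma a^{-ni}d_{k+i-1}\ge0$ for $i=1,\dots,J$. It is independent of
$\mathcal E$, and it has positive probability because the $d_i$ have
zero mean. On $\mathcal F$, we have $H_{k+j}\le H_k$ for $j\le J$. For
$j>J$, \eqref{eq:cond} applied at time $k+J$ and Markov's inequality
give
\[
\Prob{H_{k+j}>A^jH_k\mid\mathcal E\cap\mathcal F}
\le\frac{A^{-2j}}{1-\lambda}.
\]
These bounds sum to less than $1$. Thus the event
\[
\mathcal G=\mathcal E\cap\mathcal F\cap
\{H_{k+j}\le A^jH_k\text{ for all }j\ge0\}
\]
has positive probability.

On $\mathcal G$, suppose that $|m_{k+i}|>H_{k+i}$ for $0\le i<j$. The
quantizer returns $0$ in these blocks, so \eqref{eq:rec} gives
\[
\sigma a^{-nj}m_{k+j}
=\sigma m_k+\sum_{i=1}^{j}\sigma a^{-ni}d_{k+i-1}>H_k .
\]
Hence $|m_{k+j}|>A^jH_k\ge H_{k+j}$, and by induction this holds for all
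$j$. Therefore $\|m_{k+j}\|^2\ge A^{2j}\Xi^2\Prob{\mathcal G}\to\infty$,
a contradiction.

\emph{3) The scaling factor satisfies $A\le L<N/A$.} As $x_0$ varies,
$m_0$ fills an open interval of some length $\ell>0$. Choose $K$ with
$A^K\ell>2LH_0$. There are countably many finite decoding patterns, and
each has positive probability. By Step~2 and Fubini's theorem, almost
every disturbance sequence has the following property: for every $k$ and
every pattern, $|m_k|\le H_k$ for almost every $m_0$. Fix such a
sequence with $d_0,\dots,d_K$ all nonzero. This is possible because the
latter event has positive probability.

When every codeword is lost, $m_k$ is affine in $m_0$ with slope
$a^{nk}$. Hence $A^k\ell\le2L^kH_0$ for all $k$, which gives $L\ge A$.

Now suppose that $AL\ge N$, and take $(s_0,s_1,\dots)=(0,1,0,1,\dots)$,
so that $H_k$ alternates between $H_0$ and $LH_0$. We claim that $m_k$
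is again affine in $m_0$ with slope $a^{nk}$ for $k\le K$. A loss
preserves this form. At a success with index $k<K$, $m_k$ fills an open
subinterval of $(-LH_0,LH_0)$. If this subinterval contained a cell
boundary, the one-sided limits of $m_{k+1}$ there would be
$d_k\pm ALH_0/N$. One of them exceeds $H_0=H_{k+1}$ in modulus, so
$|m_{k+1}|>H_{k+1}$ on an interval of values of $m_0$, which is
excluded. Thus $\Q_{H_k}(m_k)$ is constant, and the claim follows. At
$k=K$, the claim gives $A^K\ell\le2LH_0$, contrary to the choice of $K$.
Therefore $AL<N$. \hfill$\square$

\section*{Appendix C: Proof of Theorem~\ref{thm:general}}
\noindent
Let $g_k\triangleq A^2N^{-2s_k}$, so that $\E{g_k}=\lambda_*$.

\emph{1) Sufficiency.} We use the standard interval-tracking
scheme~\cite{TM,YX}. Keep \eqref{eq:u}, take $H_0>|m_0|$ for every
$x_0$, and replace \eqref{eq:H} by $H_{k+1}=\sqrt{g_k}\,H_k+D$. By
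\eqref{eq:rec} and \eqref{eq:quant}, $|m_k|<H_k$ for all $k$. The
triangle inequality gives $\|H_{k+1}\|\le\sqrt{\lambda_*}\,\|H_k\|+D$,
so $\|m_k\|$ is bounded if $\lambda_*<1$.

\emph{2) Necessity with a density.} In this case $d_j$ has a density, so
there is $\delta>0$ such that $d_j$ lies in any set of Lebesgue measure
at most $\delta$ with probability at most $1/2$. Consequently, for any
set $S$ of at most $K$ points, $d_j$ is at distance at least
$\delta/(2K)$ from $S$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:cover}
\E{\operatorname{dist}(d_j,S)^2}\ge\frac{\delta^2}{8K^2}.
\end{equation}

Fix $x_0$ and $0\le j<k$. Condition on $s=(s_i)_{i\ge0}$ and on all
disturbances except $w_{jn},\dots,w_{jn+n-1}$. This fixes codewords
$0,\dots,j$ and leaves the law of $d_j$ unchanged. The inputs
$u_n,\dots,u_{kn}$ are then determined by those of codewords
$j+1,\dots,k-1$ that are decoded. They can therefore form at most
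$K=N^{s_{j+1}+\dots+s_{k-1}}$ different sequences. By \eqref{eq:rec},
$m_k=a^{n(k-1-j)}(d_j-z)$, where $z$ lies in a fixed set of at most $K$
points. Applying \eqref{eq:cover} and averaging over the other
disturbances gives
\[
\E{m_k^2\mid s}\ge\frac{\delta^2}{8}\,g_{j+1}\cdots g_{k-1}.
\]
This holds for every $j<k$. Hence
$\E{m_k^2}\ge(\delta^2/8)\,\E{Z_k}$, where
$Z_k\triangleq\max_{0\le j<k}g_{j+1}\cdots g_{k-1}$ and an empty product
equals $1$. Since $Z_1=1$ and $Z_{k+1}=\max\{1,g_kZ_k\}$, stability and
Lemma~\ref{lem:max} give $\lambda_*<1$.

\emph{3) Necessity without a density.} If the plant is stabilized, there
are $M<\infty$ and a set of initial states of positive Lebesgue measure
on which $\sup_k\E{m_k^2}\le M$. Draw $x_0$ uniformly from this set,
independently of everything else, so that $m_0$ has a density. Given $s$
and all disturbances, $m_k=a^{nk}(m_0-z)$, where $z$ lies in a fixed set
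of at most $N^{s_0+\dots+s_{k-1}}$ points. The bound \eqref{eq:cover},
applied to $m_0$ with its own constant $\delta'>0$, gives
$M\ge(\delta'^2/8)\lambda_*^k$ for all $k$. Hence $\lambda_*\le1$.
\hfill$\square$

\end{document}
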